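# Nesterov's Scheme Without Smoothness: Continuous-Time Limits and the Start from Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth convex objective, Nesterov's scheme converges to the solution of a second-order ODE as the step size $s$ tends to zero. We ask whether, without smoothness, such a limit exists at least from a randomly chosen starting point. The answer depends on the initial velocity. For every finite convex function that is bounded below, and almost every position and velocity imposed at a positive time, the solution is unique and the proximal scheme approximates it with error of order $\sqrt s$ in measure. For the zero initial velocity that the scheme actually uses, this is false. We construct a finite convex function on the plane and an open set of starting points such that the ODE has several solutions from each of them, and the scheme has no limit from almost every one. Two is the smallest dimension in which this can happen.

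## 1. Introduction

Many estimation procedures require solving
$$\text{minimize}\quad f(x)=g(x)+h(x),\qquad x\in\mathbb R^n,$$
where $g$ is convex with $L$-Lipschitz gradient and $h$ is convex but possibly non-smooth. The standard accelerated method (Nesterov, 1983; Güler, 1992; Beck and Teboulle, 2009) sets $x_{-1}=x_0$ and iterates
$$y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-sG_s(y_k).\tag{1}$$
Here $0<s\le1/L$ and $G_s(y)=\big(y-\operatorname{prox}_{sh}(y-s\nabla g(y))\big)/s$.

When $h=0$, Su, Boyd and Candès (2016) proved that $x_k-X(k\sqrt s)\to0$ on bounded time intervals as $s\to0$. The curve $X$ is the unique solution of $\ddot X+\frac3t\dot X+\nabla f(X)=0$ with $X(0)=x_0$ and $\dot X(0)=0$. For non-smooth $h$, their Appendix C replaces $\nabla f$ by a *directional subgradient* and proves the $O(1/t^2)$ rate, assuming that a solution exists. Apidopoulos et al. (2018) obtained existence and rates for the inclusion
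$$\ddot X+\frac3t\dot X+\partial f(X)\ni0.\tag{2}$$
Related existence theorems appear in Schatzman (1978), Hynd (2018) and Luo (2021). It is known from impact mechanics that second-order inclusions can lose uniqueness at specially prepared initial states (Schatzman, 1978; Ballard, 2000).

A separate literature treats rough ODEs for typical initial states. Since $\nabla f$ has locally bounded variation, the results of Bouchut (2001) and Ambrosio (2004) give a unique flow among those that do not concentrate Lebesgue measure. Uniqueness of almost every individual trajectory is stronger. It holds for $W^{1,p}$ fields when $p$ exceeds the dimension (Caravenna and Crippa, 2018) and can fail for smaller $p$ (Brué et al., 2021). Quantitative stability is known for $W^{1,p}$ fields with $p>1$ (Crippa and De Lellis, 2008) and for Newtonian forces in $H^{3/4}$ (Champagnat and Jabin, 2010). These Sobolev hypotheses exclude a jump in the gradient.

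Results of this type do not address (1), because the states reached from rest may all lie in an exceptional null set of phase space. This leads to the question of the present paper, which to our knowledge has not been considered: *for a general convex $f$, does Nesterov's scheme have a continuous-time limit from almost every $x_0$?* The answer has two sides.

### 1.1 A Moving Start

Suppose that both position and velocity are prescribed at a time $t_0>0$. Theorem 4 shows that convexity alone then suffices. Almost every state has exactly one solution, and the set of states where the discretization error exceeds $K\sqrt s$ has measure $O(1/\log K)$, uniformly in $s$.

### 1.2 A Start from Rest

Our main result, Theorem 6, shows that the exceptional set can swallow a whole open set of starts from rest. The objective is built from three pieces. A *funnel* brings a hypersurface of trajectories to the minimizer, all in the same direction. A *lens*, found by solving an inverse problem, puts every trajectory released from an open set exactly on that hypersurface. Finally, a sequence of *gates* amplifies any deviation from the common direction, in a way that prevents the scheme from settling on one solution.

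The funnel is a relative of the billiard orbits of Halpern (1977), which make infinitely many bounces in finite time. The argument for the gates borrows from Tsirelson's (1975) equation without a strong solution. For the failure of approximations to select a solution of a rough first-order equation, see Ciampa et al. (2020).

### 1.3 Outline and Notation

Section 2 relates the scheme, the inclusion (2) and the directional subgradient ODE. Section 3 treats moving starts, and Section 4 treats the start from rest. Supporting proofs are in the appendices.

Throughout, $h$ is finite and $f$ is bounded below. We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball. The constant $C$ may change from line to line.

## 2. The ODE for Non-Smooth $f$

A *solution* of (2) on $[t_0,T]$ with data $(x,v)$ is a $C^1$ curve with Lipschitz derivative such that $X(t_0)=x$, $\dot X(t_0)=v$, and its *force*
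$$\xi=-\ddot X-\tfrac3t\dot X$$
belongs to $\partial f(X)$ almost everywhere. If $t_0=0$, we always take $v=0$. By the chain rule for convex functions, the energy $f(X)+|\dot X|^2/2$ does not increase.

We call $Y$ an *$\varepsilon$-solution* if its initial position and velocity are within $\varepsilon$ of $x$ and $v$, and its force is almost everywhere within $\varepsilon$ of $\partial f(B(Y(t),\varepsilon))$.

The scheme with data $(x,v)$ is (1) started at $k_0=\lfloor t_0/\sqrt s\rfloor$, with $x_{k_0}=x$ and $x_{k_0-1}=x-\sqrt s\,v$. For $t_0=0$ this is the usual method. We say that the scheme *converges* if the piecewise linear curves with value $x_k$ at time $k\sqrt s$ converge uniformly on $[t_0,T]$.

**Lemma 1.** *Fix $T>t_0\ge0$ and a bounded set of data. For small $s$ there is a $C\sqrt s$-solution $Y$ with $|x_k-Y(k\sqrt s)|\le C\sqrt s$ for $t_0\le k\sqrt s\le T$. Its position, velocity, acceleration and force are bounded by $C$. Every sequence $s\to0$ has a subsequence along which the scheme converges to a solution of (2).*

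Thus solutions exist, and the scheme converges whenever the solution is unique.

Su et al. (2016) call a Borel function $G(x,p)$ a directional subgradient if $G(x,p)$ maximizes $\langle\cdot,p\rangle$ over $\partial f(x)$. They note that $\lim_{s\to0}G_s(x)$ does not capture the dependence on $p$. The remedy is to look ahead by the right amount.

**Theorem 2.** *There is a directional subgradient $G$ such that*
$$G(x,p)=\lim_{s\to0}G_s\big(x+\sqrt{2s}\,p\big)$$
*whenever the limit exists. Every solution of (2) satisfies $\ddot X+\frac3t\dot X+G(X,\dot X)=0$ almost everywhere.*

Hence (2) is equivalent to a single-valued ODE of the form they proposed, and our results apply to both. In one dimension there are no exceptional data.

**Proposition 3.** *If $n=1$, the solution of (2) is unique for all data.*

These three statements are proved in Appendix A.

## 3. Almost Every Moving Start

**Theorem 4.** *Let $T>t_0>0$. For almost every $z=(x,v)\in\mathbb R^{2n}$, the inclusion (2) has a unique solution $X(\cdot\,;z)$, and the scheme converges to it. For each bounded measurable $Z\subset\mathbb R^{2n}$ there is a constant $C$ such that, for all small $s$ and all $K\ge2$,*
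$$\operatorname{meas}\Big\{z\in Z:\ \max_{t_0\le k\sqrt s\le T}\big|x_k-X(k\sqrt s;z)\big|>K\sqrt s\Big\}\le\frac{C}{\log K}.$$

Convexity enters through the following estimate, which says that $\partial f$ is Lipschitz on average at each fixed scale. Put $\operatorname{osc}(x,\rho)=\operatorname{diam}\partial f(B(x,\rho))$, an upper semicontinuous function of $x$.

**Lemma 5.** *For each $M$ there is $C$ such that $\int_{B(0,M)}\operatorname{osc}(x,\rho)\,dx\le C\rho$ for $0<\rho\le4M$.*

**Proof.** Let $D(x)\ge0$ be the mean of $f$ over $B(x,3\rho)$ minus $f(x)$. For $\xi\in\partial f(x)$, the function $\phi=f-f(x)-\langle\xi,\cdot-x\rangle$ is convex and nonnegative, and its mean over $B(x,3\rho)$ is $D(x)$. Jensen's inequality on balls of radius $\rho$ gives $\phi\le3^nD(x)$ on $B(x,2\rho)$. So the subgradients of $\phi$ on $B(x,\rho)$ have norm at most $3^nD(x)/\rho$, and
$$\operatorname{osc}(x,\rho)\le2\cdot3^nD(x)/\rho.$$
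Take a smooth compactly supported $\chi\ge0$ equal to $1$ on $B(0,M)$, and let $\bar\chi$ be its moving average over balls of radius $3\rho$. Then $\int\chi D=\int f(\bar\chi-\chi)=O(\rho^2)$. ∎

To prove the theorem, we bound from below the time that an error needs to double. Averaging a logarithmic error over initial states follows Crippa and De Lellis (2008). Because the equation has second order, we can treat each scale separately and need no maximal function.

**Proof of Theorem 4.** Given $\varepsilon\le1$, let $X^\varepsilon(\cdot\,;z)$ solve the ODE for a Moreau envelope of $f$, with parameter so small that $X^\varepsilon$ is an $\varepsilon$-solution for all $z\in Z$. By the energy inequality and Lemma 1, one constant $M$ bounds the positions and velocities of these curves, of all true solutions, and of the curves in Lemma 1.

By Liouville's formula, $z\mapsto(X^\varepsilon(t;z),\dot X^\varepsilon(t;z))$ multiplies volume by $(t_0/t)^{3n}$. Set $\rho_j=2^j\varepsilon$ for $j\ge0$, and
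$$K_j(z)=1+T+\frac1{\rho_j}\int_{t_0}^T\operatorname{osc}\big(X^\varepsilon(t;z),2\rho_j\big)\,dt.$$
Lemma 5 gives $\int_ZK_j\le C$ whenever $\rho_j\le2M$, with $C$ independent of $\varepsilon$ and $j$.

Let $Y$ be any $\varepsilon$-solution with data $z$ and $|Y|\le M$, and put $\delta=Y-X^\varepsilon$. Fix $j\ge1$. Until $|\delta|$ first reaches $\rho_j$, the two forces differ by at most $\operatorname{osc}(X^\varepsilon,2\rho_j)+2\varepsilon$. Integrating $\frac{d}{dt}(t^3\dot\delta)$ shows that $|\dot\delta|\le\rho_jK_j$ up to that time. The first hitting times of $\rho_{j-1}$ and $\rho_j$ are therefore at least $1/(2K_j)$ apart.

If $|\delta|$ reaches $\rho_N$, then $\rho_N\le2M$ and $\sum_{j=1}^NK_j^{-1}\le2T$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^NK_j(z)\ge\frac{N^2}{2T}.$$
This condition does not involve $Y$. By Markov's inequality, it holds on a set of measure at most $C/N$. Outside that set, any two such $\varepsilon$-solutions stay within $2^{N+1}\varepsilon$ of each other.

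Taking $\varepsilon=2^{-N-1}a$ and letting $N\to\infty$ shows that the data with two solutions more than $a$ apart form a null set. This proves uniqueness almost everywhere, and convergence follows from Lemma 1. Taking instead $\varepsilon=C\sqrt s$ and $N=\log_2K-O(1)$ gives the error bound. Bounded $K$ are covered by enlarging $C$. ∎

## 4. Starting from Rest

We now take $t_0=0$, as in (1).

**Theorem 6.** *There are a convex function $f:\mathbb R^2\to\mathbb R$ with a minimizer, a nonempty open set $U$, and $T>0$ with the following properties.*

*(a) For every starting point in $U$, the inclusion (2) has at least two solutions on $[0,T]$ with zero initial velocity.*

*(b) For almost every starting point in $U$, the scheme (1) with $g=0$ and $h=f$ does not converge on $[0,T]$ as $s\to0$.*

*Given any sequence $s_i\to0$, one can choose $f$ so that convergence in (b) fails along that sequence.*

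Adding a quadratic in further coordinates gives the same result for every $n\ge2$. By Proposition 3, it fails for $n=1$.

In this section $(x,y)$ are coordinates in the plane, $e_1=(1,0)$, and the starting point is written $X_0$. For the funnel and the lens we use the time $\tau=t^2/8$ and the velocity $V=dX/d\tau$. The ODE becomes
$$\frac{d}{d\tau}(\tau^2V)=-2\tau\nabla f(X).\tag{3}$$
The construction modifies the convex function
$$F(x)=\begin{cases}-x-\frac12,&x\le-1,\\ \frac12x^2,&x\ge-1.\end{cases}$$
For the potential $F$, solutions in $x\le-1$ have the form
$$X(\tau)=(\tau-2)e_1+A+B/\tau,\qquad A,B\in\mathbb R^2.\tag{4}$$

The *base orbit* has $A=B=0$. It starts from rest at $(-2,0)$ and passes $x=-1$ at $\tau=1$. While $-1<x<0$, the quantity $\tau^2V_1$ increases strictly from $1$, so the orbit reaches the origin in finite time. Let $v_*>0$ be its speed there in the original time $t$. Fix $\lambda\in(0,1/100]$ such that
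$$a:=4\lambda/v_*^2\le1/4.$$

### 4.1 A Funnel

For $x<0$, consider
$$\varphi(x,y)=F(x)+\tfrac12q(x)y^2+\tfrac14\psi(x)y^4.$$
The coefficient $q$ will grow like $x^{-2}$ and be in parametric resonance with the transverse oscillation. The next two lemmas are proved in Appendix B.

**Lemma 7.** *There are smooth functions $q\ge0$ and $\psi$ on $(-\infty,0)$, and a real analytic function $m(A_1,B_1,z)$ near $0\in\mathbb R^3$, with the following properties.*

*(i) The function $q$ vanishes on a neighborhood of $(-\infty,-1]$. Near $0$ it is positive and $q(x/2)=4q(x)$. The function $\psi$ has compact support in $\{q>0\}$.*

*(ii) We have $m(0)=0$, and the partial derivatives of $m$ at $0$ satisfy $m_A<0$, $m_B<0$ and $m_z=m_Am_B/2$.*

*(iii) Let $\varepsilon>0$. If $(A,B)$ is small enough and*
$$B_2=A_2\,m(A_1,B_1,A_2^2/2),\tag{5}$$
*then the continuation of (4) in the potential $\varphi$ satisfies $|y|<\varepsilon x^2$ for $-1\le x<0$ and reaches the origin with horizontal velocity. Its arrival time and speed tend to those of the base orbit as $(A,B)\to0$.*

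The function $\varphi$ is not convex, but its restriction to a thin cusp has a convex extension.

**Lemma 8.** *For small $\varepsilon\in(0,1)$, let $S=\{-3\le x<0,\ |y|\le\varepsilon x^2\}$. There is a finite convex function $\bar\varphi\ge F$ on $\mathbb R^2$ that is $\lambda$-Lipschitz in $y$, equals $\varphi$ on $S$, and equals $F$ on $\{x\ge0,\ |y|\le x^2\}$.*

### 4.2 A Lens

Condition (5) must now be imposed on a two-parameter family of trajectories at once. As in Abel's tautochrone problem, the unknown is the potential.

**Lemma 9.** *Near $(-2,0)$ there are an analytic curve $\Gamma=\{x=-2+\gamma(y^2/2)\}$ with $\gamma(0)=0$, and an analytic function $f_1$ with positive definite Hessian, such that $f_1=F$ on $\Gamma$ and $\nabla f_1(-2,0)=-2e_1$.*

*If $X_0$ lies to the left of $\Gamma$ and close to $(-2,0)$, the solution for $f_1$ from rest at $X_0$ reaches $\Gamma$. Its position and velocity at that time are those of a curve (4) satisfying (5). As $X_0\to(-2,0)$, the hitting time and $(A,B)$ tend to $0$, and the velocity $V$ at $\Gamma$ tends to $2e_1$.*

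**Proof.** We look for a velocity field $V=-\nabla u(\tau,X)$. Define
$$\Lambda u=u_\tau+\frac{2(u-u|_{\tau=0})}{\tau}.$$
If $\Lambda u=|\nabla u|^2/2$, taking gradients shows that the integral curves of $V$ solve (3) for the potential $f_1=u|_{\tau=0}$. If $u$ is analytic at $\tau=0$, these curves have zero initial velocity in the time $t$.

Take $u=u(\tau,x,z)$ with $z=y^2/2$. Then $V=(V_1,y\omega)$, where $V_1=-u_x$ and $\omega=-u_z$. The equation to solve is
$$\Lambda u=\tfrac12u_x^2+zu_z^2.\tag{6}$$

*Step 1: two Cauchy problems.* For $H$ analytic at the origin, each of the problems
$$\Lambda w=H(\tau,z,w_z),\quad w|_{\tau=0}=0,$$
$$w_\nu=H(\tau,\nu,z,\Lambda w,w_z),\quad w|_{\nu=0}=0,$$
has a local analytic solution. Indeed, $\Lambda1=0$ and $\Lambda\tau^j=(j+2)\tau^{j-1}$ for $j\ge1$. The Taylor coefficients of $w$ are thus determined recursively as polynomials, with nonnegative coefficients, in those of $H$.

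Let $\hat H$ have the absolute values of the coefficients of $H$. Since $j\le j+2\le3j$, the two formal solutions are majorized by the solutions of
$$w_\tau=\hat H(\tau,z,w_z)\qquad\text{and}\qquad w_\nu=\hat H(\tau,\nu,z,3w_\tau,w_z)$$
with zero data. These converge by the Cauchy–Kovalevskaya theorem. Nonzero analytic data are handled by subtraction.

*Step 2: the values on $\Gamma$.* Define $\gamma$ by $m(\gamma(z),0,z)=0$ and $\gamma(0)=0$. By Lemma 7(ii),
$$\kappa:=\gamma'(0)=-m_z/m_A=-m_B/2>0.$$
The parameters of (4) are $A=X+2e_1+\tau(V-2e_1)$ and $B=\tau^2(e_1-V)$. At a point of $\Gamma$, condition (5) therefore follows from
$$\frac{\tau^2\omega}{1+\tau\omega}+m\big(\gamma(z)+\tau(V_1-2),\ \tau^2(1-V_1),\ z(1+\tau\omega)^2\big)=0.\tag{7}$$
The left side vanishes at $\tau=0$. It thus equals $\tau N(\tau,z,V_1,\omega)$ with $N$ analytic, and $N(0,0,V_1,\omega)=m_A(V_1-2)$.

Let $W(\tau,z)$ denote the desired trace of $u$ on $\Gamma$. The chain rule requires $\omega=-W_z-\gamma'(z)V_1$. By the implicit function theorem, this relation and $N=0$ determine $(V_1,\omega)$ as analytic functions of $(\tau,z,W_z)$ near $(0,0,-\kappa)$, with value $(2,-\kappa)$ there. With these functions substituted, Step 1 solves
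$$\Lambda W=\tfrac12V_1^2+z\omega^2,\qquad W(0,z)=F(-2+\gamma(z)).\tag{8}$$

*Step 3: extension off $\Gamma$.* Put $\nu=x+2-\gamma(z)$ and $u=\tilde u(\tau,\nu,z)$. Equation (6) reads
$$\Lambda\tilde u=\tfrac12\tilde u_\nu^2+z(\tilde u_z-\gamma'\tilde u_\nu)^2.$$
Near $z=0$ and $\tilde u_\nu=-2$, it can be solved analytically for $\tilde u_\nu$. Step 1 gives a solution with $\tilde u|_{\nu=0}=W$. By (8), the root $\tilde u_\nu$ on $\Gamma$ equals $-V_1$, and then $u_z=-\omega$ there. Hence $-\nabla u$ satisfies (7) on $\Gamma$ for all small $\tau$.

This field is close to $2e_1$ and so is transverse to $\Gamma$. The statements about trajectories follow.

*Step 4: convexity.* At $(-2,0)$ we have $\partial_{xy}f_1=0$ and $\partial_{yy}f_1=u_z=\kappa>0$. At $\tau=z=0$, equation (6) says $3u_\tau=u_x^2/2$. Differentiating in $x$ gives $\partial_\tau V_1=\frac23\partial_{xx}f_1$ at $(-2,0)$. The coefficient of $\tau^2$ in (7) at $z=0$ now yields
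$$-\kappa+\tfrac23m_A\,\partial_{xx}f_1-m_B=0.$$
Therefore $\partial_{xx}f_1=3m_B/(4m_A)>0$. ∎

We join the lens to the funnel as follows. Choose a small closed disc about $(-2,0)$ on which $f_1$ is convex and $\partial_xf_1\le-3/2$. Let $\bar f_1$ be the supremum of the tangent planes of $f_1$ over this disc. Since $F'\ge-1$, the difference $\bar f_1-F$ decreases strictly in $x$. In a strip about the $x$-axis, it is therefore positive to the left of $\Gamma$ and negative to the right. Put
$$f^0=\max(\bar\varphi,\bar f_1).$$

Let $U$ consist of the points to the left of $\Gamma$ in a sufficiently small open disc about $(-2,0)$. A solution for $f^0$ from rest in $U$ first follows $f_1$, and crosses $\Gamma$ transversally at some time $\tau_1$. It then follows (4), with
$$V(\tau)=e_1+(\tau_1/\tau)^2\big(V(\tau_1)-e_1\big).$$
So it stays near the axis and does not return to $\Gamma$. By Lemma 7, it continues through the interior of $S$ to the origin and arrives horizontally. After shrinking $U$, its arrival speed lies in $[3v_*/4,\,3v_*/2]$.

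The solution is unique up to its arrival. Indeed, it is $C^1$, it crosses $\Gamma$ transversally, and $\nabla f^0$ is locally Lipschitz elsewhere along its path. Uniqueness at $t=0$ is the local uniqueness proved in Appendix A of Su et al. (2016).

### 4.3 Gates

We will choose $R$ large and then $d_0$ small. Put $d_j=d_0R^{-j}$. A *gate* is a convex function
$$w_j(x,y)=d_jx-\tfrac12d_j^2+\lambda\,|y-c_jd_j^2|,\qquad |c_j|\le R^{-11/2}.$$
Let $\mathcal J$ be a finite or infinite set of nonnegative integers that contains $0$ and whose consecutive elements differ by $1$ or $2$. Define
$$f=\max\Big(f^0,\ \sup_{j\in\mathcal J}w_j\Big).\tag{9}$$
Since $F(x)\ge x^2/4$ on $[-3,0]$, we have $w_j<F$ on $S\cup\{0\}$. Thus $f$ is finite and convex, has minimum $f(0)=0$, and leaves the solutions from $U$ unchanged until they reach the origin.

Consider any continuation beyond the origin. Near that point, $f$ is $\lambda$-Lipschitz in $y$ and has uniformly bounded subgradients. For small $d_0$, the solution therefore reaches $x=2d_0$ before a fixed time $T$, with $v_*/2\le\dot x\le2v_*$ along the way. Write its path as $y=y(x)$. Integrating the transverse equation gives
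$$|y'|\le ax,\qquad |y|\le ax^2/2.$$
Near this part of the path, $f=\max(x^2/2,\sup_j w_j)$.

The inequality $w_j\ge x^2/2$ means
$$(x-d_j)^2\le2\lambda|y-c_jd_j^2|.\tag{10}$$
Along the path, this forces $d_j/2<x<2d_j$. The gates are thus met one at a time, in order of decreasing index.

The damping cancels from the equation for the path:
$$y''=-\xi_2/\dot x^2+e,\qquad e=\xi_1y'/\dot x^2.\tag{11}$$
Since $|\xi_1|\le2x$, we can take $d_0$ so small that $|e|\le R^{-10}$. The first term of (11) vanishes unless (10) holds. Its magnitude is at most $a$, and it never points away from $y=c_jd_j^2$. Its magnitude is at least $a/16$ when (10) is strict.

Let $\eta_j$ be the rescaled height at which the path is aimed on its way to gate $j$:
$$\eta_j=d_j^{-2}\Big(y(d_j/2)+\tfrac12d_j\,y'(d_j/2)\Big).$$

**Lemma 10.** *For $R$ large, the following holds for every solution from $U$ and all consecutive elements $i<j$ of $\mathcal J$. If $|\eta_j-c_j|\ge R^{-11/2}$, then $|\eta_i|\ge R^{-5}$, and the sign of $\eta_i$ is opposite to that of $\eta_j-c_j$.*

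**Proof.** Divide $x$ by $d_j$ and $y$ by $d_j^2$. This puts the gate at $x=1$ and preserves (10) and $y''$. Write
$$\eta=\eta_j,\quad c=c_j,\quad H=|\eta-c|,\quad p=y'(1/2),\quad p^+=y'(2),\quad\eta^+=y(2)-p^+.$$
Implied constants depend only on $\lambda$ and $a$, and $o(\cdot)$ refers to $R\to\infty$.

We begin with bounds valid at every gate. Earlier gates act only on $x\le2/R$, so $|p|,|\eta|\le1/R$. Let $M$ be the maximum of $|y-c|$ over the points where (10) holds, which include $x=1$. These points lie in $I=[1-b,1+b]$, where $b=\sqrt{2\lambda M}<1/2$. Integrating (11) gives
$$|y-\eta|\le|p|b+2ab^2+2R^{-10}\le p^2+\frac M{50}+2R^{-10}\quad\text{on }I.\tag{12}$$
Hence $M=O(1/R)$. Moreover,
$$\eta^+-\eta=\int_{1/2}^2(1-x)y''\,dx=O(M+R^{-10}),\tag{13}$$
so $\eta^+=O(1/R)$.

Apply this last bound to the preceding gate, located at $1/\rho$ with $\rho\in\{R,R^2\}$. In the present units, its outgoing tangent line has height $O(R^{-3})$ at $x=1/\rho$. Between the gates $|y''|\le R^{-10}$. Thus $\eta-p(1-1/\rho)=O(R^{-3})$, and
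$$|p|\le2|\eta|+O(R^{-3}).\tag{14}$$
If there is no preceding gate, then $p=\eta=0$ and (14) still holds.

Now suppose $H\ge R^{-11/2}$. Then $|\eta|\le\min(2H,1/R)$, so (14) gives $p^2=o(H)$. By (12), we have $H/2\le M\le2H$, and $|y-\eta|\le H/2$ on $I$. In particular, $y-c$ has the sign of $\eta-c$ throughout $I$, and (10) is strict for $|x-1|<\sqrt{\lambda H}$.

Integrating (11) shows that $p^+$ has the sign opposite to $\eta-c$ and that $|p^+|\asymp\sqrt H$. By (13), $\eta^+=O(H)=o(\sqrt H)$. With $\rho=d_i/d_j\le R^2$, we obtain
$$\eta_i=\rho^{-2}\big(\eta^++(\rho-1)p^+\big)+O(R^{-10}).$$
This has the sign of $p^+$, and its magnitude is at least a constant times $\sqrt H/\rho\ge R^{-19/4}$. For large $R$, it exceeds $R^{-5}$. ∎

Since $R^{-5}\ge2R^{-11/2}$, the lemma can be iterated. *Once $|\eta_j|\ge R^{-5}$ at a gate, the same holds at every later gate, and the signs alternate.*

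### 4.4 Proof of Theorem 6

For $\theta\in\{-1,1\}^{\{0,1,\dots\}}$, define $f_\theta$ by (9) with the following gates.

- For even $j$, gate $j$ is present and $c_j=\theta_jR^{-11/2}$.
- For odd $j$, gate $j$ is present exactly when $\theta_j=1$, and $c_j=0$.

*Part (a) holds for every $\theta$.* Fix $X_0\in U$ and a large even $J$. Delete the gates of index greater than $J$, and allow either value $c_J=\pm R^{-11/2}$. Any solution then has $\eta_J=0$. By Lemma 10, one choice of $c_J$ gives $\eta_0\ge R^{-5}$, and the other gives $\eta_0\le-R^{-5}$.

Up to $x=d_0$, these curves solve (2) for $f_\theta$ except while $0<x<2d_J$. As $J\to\infty$, subsequences converge in $C^1$, and the limits solve (2) for $f_\theta$ by the closure argument in Lemma 1. The two limits have $\eta_0$ of opposite signs. Lemma 1 continues them to time $T$.

*Part (b) holds for almost every $\theta$.* Let the $\theta_j$ be independent fair signs, and let $\pi_j$ reverse the $j$th sign. We use one elementary fact:
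$$\text{if $D$ is measurable and }D\cap\pi_jD=\emptyset\text{ for infinitely many }j,\text{ then }\mathbb P(D)=0.\tag{15}$$
Indeed, approximation by cylinder sets gives $\mathbb P(D\,\triangle\,\pi_jD)\to0$, while this probability equals $2\mathbb P(D)$ for the indicated $j$.

Fix a sequence $s_i\to0$ and a point $X_0\in U$. Let $E$ be the set of $\theta$ for which the scheme converges along this sequence. Each iterate is continuous in $(\theta,X_0)$, so convergence is a Borel condition on the pair. For $\theta\in E$, the limit is a solution by Lemma 1, and its heights $\eta_j(\theta)$ are Borel functions of $\theta$.

We claim that if $\theta$ and $\pi_j\theta$ both lie in $E$, their limits agree until $x=d_j/2$. On this compact arc of the first limit, either version of $w_j$ is strictly smaller than $F$. Hence $f_\theta=f_{\pi_j\theta}$ on an open neighborhood of the arc. For small $s_i$, the corresponding iterates for $f_\theta$ lie in that neighborhood. The proximal step is characterized by $(y_k-x_{k+1})/s\in\partial f(x_{k+1})$, a local condition at $x_{k+1}$. By induction, the two schemes have identical iterates along the arc. This proves the claim.

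For even $l$, let
$$D_l=\{\theta\in E:|\eta_l(\theta)|<R^{-5}\}.$$
Suppose that $j>l$ is even and $\theta,\pi_j\theta\in E$. The two limits have the same $\eta_j$ and opposite $c_j$. At least one of them has $|\eta_j-c_j|\ge R^{-11/2}$, and by Lemma 10 it is not in $D_l$. Thus (15) gives $\mathbb P(D_l)=0$.

Split $E\setminus\bigcup_lD_l$ into $E^+$ and $E^-$ according to the sign of $\eta_0$. Suppose that $j$ is odd and $\theta,\pi_j\theta\in E^+\cup E^-$. The two limits have the same $\eta_{j+1}$, of magnitude at least $R^{-5}$. From there on, the signs alternate at each gate, and one path meets exactly one more gate than the other. Their values of $\eta_0$ therefore have opposite signs. By (15), both $E^+$ and $E^-$ are null.

So $\mathbb P(E)=0$ for every $X_0\in U$. By Fubini's theorem, almost every $f_\theta$ satisfies (b). ∎

## 5. Discussion

Convexity is enough to make the ODE an accurate model of Nesterov's scheme for almost every state. It is not enough for almost every starting point, because all starting points share the same initial velocity. The failure concerns the trajectory only: the $O(1/(sk^2))$ bound on objective values remains valid.

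The last part of the proof used three properties of the scheme: its limits solve (2), it depends measurably on the objective and the starting point, and it examines $f$ only near its iterates. The same obstruction therefore applies to any other approximation with these properties.

Our example has infinitely many creases, and we make no negative claim about structured objectives such as the Lasso. The lens uses a jump of the gradient across $\Gamma$. It also uses the damping constant $3$, for which (4) involves only integer powers of $\tau$. We have not determined whether the example can be made continuously differentiable, or extended to every damping constant.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Put $\Delta=\sqrt s$, $v_k=(x_{k+1}-x_k)/\Delta$ and $G_k=G_s(y_k)$. For $s\le1/L$, the proximal gradient inequality (Beck and Teboulle, 2009) states that
$$f(y-sG_s(y))\le f(x)+\langle G_s(y),y-x\rangle-\tfrac s2|G_s(y)|^2.$$
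With $x=x_k$ and $y=y_k$, it gives $f(x_{k+1})+|v_k|^2/2\le f(x_k)+|v_{k-1}|^2/2$. Hence $v_k$, $x_k$ and $y_k$ are bounded for $k\Delta\le T$. Since $G_k\in\nabla g(y_k)+\partial h(x_{k+1})$, the vector $G_k$ is bounded and lies within $Cs$ of $\partial f(x_{k+1})$.

Let $Y$ have data $(x,v)$ at time $k_0\Delta$ and force $G_k$ on $[k\Delta,(k+1)\Delta)$. Then $|\dot Y|\le Ct$ and $|\ddot Y|\le C$. With $\tilde v_k=\dot Y((k+1)\Delta)$,
$$v_k=\frac{k-1}{k+2}v_{k-1}-\Delta G_k,\qquad \tilde v_k=\Big(\frac k{k+1}\Big)^3\tilde v_{k-1}-\Delta\Big(1+O\Big(\frac1{k+1}\Big)\Big)G_k.$$
The two momentum coefficients differ by $O((k+1)^{-2})$, and $|v_{k-1}|\le Ck\Delta$. Thus $\epsilon_k=|v_k-\tilde v_k|$ satisfies
$$(k+1)^3\epsilon_k\le k^3\epsilon_{k-1}+C\Delta(k+1)^2,\qquad\epsilon_{k_0-1}=0.$$
It follows that $\epsilon_k\le C\Delta$, and summing gives $|x_k-Y(k\Delta)|\le C\Delta$. So $Y$ is a $C\Delta$-solution.

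Along a subsequence, these curves converge in $C^1$ to some $X$, and their forces converge weak-$*$ in $L^\infty$ to the force $\xi$ of $X$. For each fixed $z$, the approximate subgradient inequalities pass to the limit and give $f(z)\ge f(X)+\langle\xi,z-X\rangle$ almost everywhere. A countable dense set of $z$ yields $\xi\in\partial f(X)$ almost everywhere. ∎

**Proof of Theorem 2.** For bounded $y$ and small $s$, the vector $G_s(y)$ is bounded and lies within $O(s)$ of $\partial f(y-sG_s(y))$. If $y=x+\sqrt{2s}\,p$, the last argument is $x+\sqrt{2s}\,(p+o(1))$. Since $\partial f$ is closed and monotone, each cluster point of $G_s(y)$ lies in $\partial f(x)$ and maximizes $\langle\cdot,p\rangle$ there. Let $G(x,p)$ be the lexicographically smallest cluster point along $s=1/i$. This is a Borel function.

Let $X$ be a solution with force $\xi$. Since $\dot X$ is Lipschitz, $\phi=f\circ X$ is semiconvex. Let $\mathcal T$ be the full-measure set of times at which $\phi$ is differentiable and $\xi\in\partial f(X)$. On this set $\dot\phi=\langle\xi,\dot X\rangle$. Almost every $t\in\mathcal T$ is a Lebesgue point of $\xi$ at which $\dot\phi(t+r)-\dot\phi(t)=O(r)$ along $\mathcal T$. Fix such a $t>0$, and write $x=X(t)$ and $p=\dot X(t)$.

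For small $r>0$, choose $r'=r+o(r)$ with $t+r'\in\mathcal T$ and $\xi':=\xi(t+r')=\xi(t)+o(1)$. Then
$$\phi(t+r)-\phi(t+r')-\langle\xi',X(t+r)-X(t+r')\rangle=O(r|r-r'|)=o(r^2).$$
Consequently, uniformly in $z$,
$$f(z)\ge f(X(t+r))+\langle\xi',z-X(t+r)\rangle-o(r^2).\tag{16}$$

Given small $s$, choose the small $r>0$ with $\sqrt{2s}=r-3r^2/(2t)$. Expansion at the Lebesgue point gives
$$X(t+r)=x+\sqrt{2s}\,p-s\xi(t)+o(s).$$
Put $\hat G=G_s(x+\sqrt{2s}\,p)$ and $z=x+\sqrt{2s}\,p-s\hat G$. Add (16) to the subgradient inequality at $z$, using a subgradient $\hat G+O(s)$. The result is $s|\hat G-\xi(t)|^2\le o(s)$. Hence the limit exists at $(x,p)$ and equals $\xi(t)$. ∎

**Proof of Proposition 3.** It suffices to show that two solutions $X,Y$ with the same state $(x,v)$ at $t_1$ agree shortly afterwards. If $v=0$ and $0\in\partial f(x)$, the energy inequality keeps both at rest. Otherwise, after a reflection, both move to the right with speed at least $c(t-t_1)$ on some interval $(t_1,t_1+\delta]$.

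Let $M<\infty$ be the supremum of $|X-Y|/(t-t_1)^2$ on this interval. If the first curve to reach a level $b>x$ does so at time $t'$, the other is at most $M(t'-t_1)^2$ behind and has speed at least $c(t'-t_1)$. During $[t_1,t]$, the level $b$ therefore lies between the curves for a time at most $M(t-t_1)/c$. Integrating over $b$ against the measure $f''$ bounds the integrated difference of the forces, and gives
$$|\dot X(t)-\dot Y(t)|\le c^{-1}M(t-t_1)\,f''\big((x,x+C\delta]\big).$$
The last factor tends to $0$ with $\delta$. Integrating once more forces $M=0$ for small $\delta$. ∎

## Appendix B. Proofs for the Funnel

**Proof of Lemma 7.** Use $x$ as the independent variable, and put $P=\tau^2V_1$ and $\Pi=\tau^2V_2$. With $\alpha=1/P$ and $\beta=2\tau^3/P$, equation (3) becomes
$$\tau'=\alpha\tau^2,\qquad P'=-\beta\varphi_x,\qquad y'=\alpha\Pi,\qquad\Pi'=-\beta\varphi_y.\tag{17}$$
The right side is analytic in the state $(\tau,P,y,\Pi)$. The *axial orbits*, those with $y=\Pi=0$, do not depend on $q$ or $\psi$. Along them, the transverse linearization is
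$$y'=\alpha\Pi,\qquad\Pi'=-\beta qy.\tag{18}$$
A star will denote the value on the base orbit at $x=0$.

*Step 1: the resonance.* Choose a smooth function $Y$ on $[-2,-1]$ that equals $\sin(x+2)$ near $-2$, equals $-\sin(2x+2)/8$ near $-1$, and has $Y''<0$ in between. Extend it to $(-\infty,0)$ by $Y(x/2)=-Y(x)/8$. Then $Q=-Y''/Y$ is smooth and positive, and $Q(x/2)=4Q(x)$. Near $0$, set $q=Q/(\alpha_*\beta_*)$ and $\psi=0$.

With $r=-\log|x|$ and $\zeta=(y/x^2,\Pi/|x|)$, the transverse equations are
$$\frac{d\zeta}{dr}=\begin{pmatrix}2&\alpha\\-\beta x^2q&1\end{pmatrix}\zeta.\tag{19}$$
Freezing $(\alpha,\beta)$ at $(\alpha_*,\beta_*)$ gives a linear system of period $\log2$. The function $Y$ provides a Floquet multiplier $-1/2$. The trace is $3$, so the multipliers have product $8$ and the other one is $-16$.

*Step 2: the stable manifold.* Let $\zeta^\circ$ be the decaying solution of the frozen system, with $|\zeta^\circ(r_0)|=1$. For a bounded forcing on $[r_0,\infty)$, the frozen system has a unique bounded solution whose stable component at $r_0$ is zero. This defines a linear operator $\mathcal K$, bounded independently of $r_0$.

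Let $\mathcal R$ be the matrix in (19) minus its frozen value. It is analytic in $(\tau,P)$, uniformly in $r$, and vanishes at $(\tau_*,P_*)$. Consider
$$(\tau,P)(r)=(\tau_0,P_0)+\int_{r_0}^re^{-r'}(\alpha\tau^2,-\beta\varphi_x)\,dr',\qquad \zeta=b\,\zeta^\circ+\mathcal K(\mathcal R\zeta).$$
Here $\varphi_x=x+\frac12x^4q'\zeta_1^2$, and $x^4q'$ is bounded. Work in the complex sup-norm ball of radius $\delta$ about $(\tau_*,P_*,0)$. The right sides have Lipschitz constant $O(e^{-r_0}+\delta)$ there.

Take $\delta$ small and then $r_0$ large. For $(\tau_0,P_0)$ near the base state and $b$ small, the equations define a contraction of the ball. Its fixed point is analytic in $(\tau_0,P_0,b)$ and satisfies $\sup|\zeta|\le C|b|$.

We obtain an analytic hypersurface $\Sigma$ of states at $x=-e^{-r_0}$. Along its orbits, $|y|\le C|b|x^2$ and $|\Pi|\le C|b||x|$, while $(\tau,P)$ has a limit at $x=0$ that depends continuously on the orbit. By uniqueness of the fixed point, $\Sigma$ contains the nearby axial states and is invariant under $(y,\Pi)\mapsto-(y,\Pi)$. Its tangent space at an axial state is spanned by the axial directions and one solution of (18), which we call the *stable field*.

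Once $q$ and $\psi$ are defined on all of $[-1,0)$, the flow (17) carries $\Sigma$ back to $x=-1$. There $(A,B)$ are analytic coordinates for the state, because $y=A_2+B_2/\tau$, $\Pi=-B_2$, and at the base orbit
$$d\tau=-dA_1-dB_1,\qquad dP=-2\,dA_1-3\,dB_1.\tag{20}$$
Suppose that the stable field of the base orbit has $(y,\Pi)=(1,0)$ at $x=-1$. Then $\Sigma$ expresses $B_2$ as an analytic function of $(A_1,B_1,A_2)$ that is odd in $A_2$. It therefore has the form (5) with $m(0)=0$, and (iii) holds. It remains to arrange this matching and the derivatives in (ii).

*Step 3: the signs of $m_A$ and $m_B$.* Let $\partial$ denote differentiation of axial orbits at the base orbit, at fixed $x$, with respect to either $A_1$ or $B_1$. Since $\alpha\beta=2\tau^3/P^2$, equation (20) gives $d\log(\alpha\beta)=dA_1+3\,dB_1$ at $x=-1$. Hence, for both choices,
$$\partial\log(\alpha\beta)>0\quad\text{on }[-1,\bar x]\tag{21}$$
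for some $\bar x\in(-1,-e^{-r_0})$.

Extend $q$ provisionally to a smooth positive function on $[-1,0)$. Make it so large on part of $(-1,\bar x)$ that, by Sturm comparison, the base stable field has a zero $x_+\in(-1,\bar x)$.

We now redefine $q$ to the left of $x_+$ by prescribing this field. In the variable $\sigma=\int\alpha\,dx$, system (18) reads $y_{\sigma\sigma}=-(\beta/\alpha)qy$. Any smooth $y$ for which $-y_{\sigma\sigma}/y$ is smooth and nonnegative thus defines an admissible $q$.

Fix $x_-\in(-1,x_+)$. On $[-1,x_-]$, take $y$ concave in $\sigma$, equal to $1$ near $-1$, and descending to zero at $x_-$ as a multiple of a sine. Divide $J=[x_-,x_+]$ into $N$ intervals of equal $\sigma$-length, where $N$ has the parity required by the signs at the ends. On the inner intervals, let $y$ be alternating half-waves of a sine of amplitude $1$. On the two outer intervals, take strictly concave or convex arches that match the adjacent germs.

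The resulting $q$ is smooth, nonnegative, and positive on $J$. The matching at $x=-1$ holds. As $N\to\infty$, the function $y$ stays bounded on $J$, while
$$\int_J\alpha\Pi^2\,dx=\int_Jy_\sigma^2\,d\sigma\to\infty.$$

Normalize the stable fields of nearby axial orbits smoothly at $x=-e^{-r_0}$, independently of $N$. Differentiating (18) gives
$$(y\,\partial\Pi-\Pi\,\partial y)'=-(\partial\beta)qy^2-(\partial\alpha)\Pi^2.$$
The bracket equals $-\partial m$ at $x=-1$. Its value at $x_+$ and its increment over $[-1,x_-]$ do not depend on $N$. On $J$, substitute $\beta qy=-\Pi'$ and integrate by parts, using $y(x_\pm)=0$. This yields
$$\partial m=-\int_J\Big(\partial\log(\alpha\beta)\,\alpha\Pi^2+(\partial\log\beta)'\,y\Pi\Big)dx+O(1).$$
By (21) and the Cauchy–Schwarz inequality, the right side tends to $-\infty$. Fix $N$ so large that $m_A<0$ and $m_B<0$.

*Step 4: the value of $m_z$.* Take $\psi$ supported in the interior of $J$. This leaves (18), and hence $m_A$ and $m_B$, unchanged.

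Expand the orbits in $\Sigma$ in powers of their transverse amplitude, with linear term the base stable field $(y,\Pi)$. The function $\psi$ first enters at third order. It changes the third-order transverse term by a pair $(\tilde y,\tilde\Pi)$ that vanishes to the right of $J$ and solves
$$\tilde y'=\alpha\tilde\Pi,\qquad\tilde\Pi'=-\beta q\tilde y-\beta\psi y^3.$$
Thus $(y\tilde\Pi-\Pi\tilde y)'=-\beta\psi y^4$, and $\tilde\Pi(-1)=\int\beta\psi y^4\,dx$. Since $B_2=-\Pi$ and $z=A_2^2/2$, the derivative $m_z$ changes by $-2\int\beta\psi y^4\,dx$. This can be any real number, so we can arrange $m_z=m_Am_B/2$. ∎

**Proof of Lemma 8.** On $[-3,0)$ we have
$$|q^{(i)}|\le C|x|^{-2-i}\quad(i=0,1,2),\qquad (q')^2\le Cq/x^4.$$
Near $0$ these bounds follow from self-similarity. Away from $0$, the last is the standard inequality for a nonnegative $C^2$ function.

For small $\varepsilon$, on $\{-1<x<0,\ |y|\le36\varepsilon x^2\}$ they give
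$$\varphi\ge F,\qquad\varphi_{xx}\ge\tfrac12,\qquad\varphi_{yy}\ge\tfrac12q,\qquad\varphi_{xy}^2\le C\varepsilon^2q.$$
So the Hessian is positive semidefinite there. On a neighborhood of $x\le-1$, we have $\varphi=F$.

Let $\ell$ be the tangent plane of $\varphi$ at $(x,y)\in S$. Let $(\hat x,\hat y)$ lie either in $S$ or in $\{\hat x\ge0,\ |\hat y|\le\hat x^2\}$.

If $1/6\le\hat x/x\le6$, the segment between the two points lies in $|y|\le36\varepsilon x^2$. Convexity along it gives $\ell(\hat x,\hat y)\le\varphi(\hat x,\hat y)$.

Otherwise $|x|,|\hat x|\le2|x-\hat x|$, and $F''=1$ on a subinterval comprising at least one sixth of the interval between $x$ and $\hat x$. Hence
$$F(x)+F'(x)(\hat x-x)\le F(\hat x)-(x-\hat x)^2/72.$$
On $S$ we have $|\varphi-F|\le C\varepsilon^2x^2$, $|\varphi_x-F'|\le C\varepsilon^2|x|$ and $|\varphi_y|\le C\varepsilon$. The remaining terms of $\ell(\hat x,\hat y)$ thus total at most $C\varepsilon(x-\hat x)^2$. For small $\varepsilon$, we conclude that $\ell(\hat x,\hat y)\le F(\hat x)$.

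Let $\bar\varphi$ be the supremum of $F$ and all these tangent planes. It is convex, and it is finite because $\varphi$ and $\nabla\varphi$ are bounded on $S$. The two cases show that it has the required values. It is $\lambda$-Lipschitz in $y$ once $C\varepsilon\le\lambda$. ∎
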